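# Nearly Optimal Linear Sketches for All Tensor Network Contractions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensor Sketching and the sketches used for join size estimation follow one plan: compress the factors of a multilinear expression by random linear maps, then evaluate the expression from the compressed factors. Consider a network of $n$ tensors with $m$ contracted indices, and allow an error of $\epsilon$ times the product of their Frobenius norms. The best published sketches for general networks keep $O(3^m/\epsilon^2)$ numbers per tensor. We show that $O(n/\epsilon^2)+\tilde O(\Delta^2/\epsilon^2)$ numbers suffice, where $\Delta<n$ is the largest number of neighbours of a tensor. The total size is $\tilde O(m^2/\epsilon^2)$, and we prove that this is optimal in the worst case, up to logarithmic factors. The term $n/\epsilon^2$ pays only for the norms of the tensors. When the norms are known, the size of each sketch depends on $n$ only through logarithms. For bounded $\Delta$ we also obtain polynomial running time.

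**Keywords:** tensor network; linear sketch; Tensor Sketching; join size; normalization; product test

## 1. INTRODUCTION

Many quantities in data analysis are obtained by multiplying entries of several arrays and summing over the shared indices. Examples are the polynomial kernel $\langle x,y\rangle^p$, the trace of a product of matrices, and the size of a database join. Such an expression is a *tensor network contraction*. When the arrays arrive as a stream or are stored at different sites, one wants to replace each of them by a short linear sketch.

Pham and Pagh [17] introduced Tensor Sketching for the polynomial kernel. They aimed at an accuracy that depends on the sketch size $D$ and not on the number of factors. The variance of their sketch was later found to grow like $3^p/D$ [1, 3, 18]. This exponential growth has since been removed for tensor products [1] and for networks without cycles [14], but not for general networks. We ask how the size of a sketch really has to grow with the expression.

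Specifically, let the tensors $T_1,\dots,T_n$ sit on the vertices of a graph with $m$ edges, one for each contracted index. Let $p_v$ be the degree of $v$, let $\Delta=\max_v p_v$, and let $Z(T)$ be the value of the contraction. We want to estimate $Z(T)$ within $\epsilon\prod_v\|T_v\|$. We construct data-independent linear sketches in which $T_v$ is represented by
$$O\!\left(\frac{n+\Delta\,p_v\log^{11}(n/\epsilon)}{\epsilon^2}\right)$$
numbers (Theorem 9). We also show that $\Omega(\mu^2/\epsilon^2)$ numbers are needed in total if the graph has a matching of size $\mu$ (Theorem 17). Three consequences follow, where $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$.

- The worst-case total size for networks with $m$ edges is $\tilde\Theta(m^2/\epsilon^2)$. A path already needs this much, so cycles cost at most logarithmic factors in the worst case.
- For every regular graph with $\Delta^2\log^{11}(n/\epsilon)\le n$, the optimal size per tensor is $\Theta(n/\epsilon^2)$.
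- If the norms are known, $\tilde O(\Delta p_v/\epsilon^2)$ numbers suffice. Up to logarithms, a tensor in a grid or a bounded-degree expander then costs as much as a vector in a single inner product.

Section 5.3 of [17] treats the preservation of norms as a useful side property of a sketch. In our bound, the norms account for the only term that grows polynomially with $n$ at fixed degree.

The proof rests on a structural fact: a contraction is negligible unless almost all tensors are close to products of vectors that agree across the edges. The estimator finds such vectors from the sketches. It then uses them to correct the remaining measurements, so that only the deviations from these products create noise.

Our general theorem bounds the number of linear measurements. The random matrices are treated as shared randomness, and we do not claim polynomial running time for unbounded $\Delta$. For fixed $\Delta$, Theorem 18 gives polynomial time with nearly optimal size.

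Section 2 discusses earlier work and Section 3 collects the tools. Section 4 presents the sketch and Section 5 bounds its error. Section 6 contains the lower bound and the efficient version, and Section 7 concludes.

## 2. RELATED WORK

Tensor Sketching [17] builds on the convolution of Count Sketches in compressed matrix multiplication [16]. Avron et al. [3] showed that it is a subspace embedding, with a factor $3^p$ in the dimension. Ahle et al. [1] reduced this factor to a polynomial by sketching along a tree.

Sketches for the size of one join go back to Alon et al. [2]. Dobra et al. [7] and Heddes et al. [13] extended them to several joins, with size exponential in the number of joins. The closest work is that of Heddes et al. [14]. For the guarantee studied here, they obtain $O(m/\epsilon^2)$ numbers per tensor for acyclic networks and $O(3^m/\epsilon^2)$ in general. These estimators are all multilinear in the sketches, whereas ours is not. Our lower bound shows that their acyclic bound is optimal in the worst case.

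Several ingredients come from elsewhere. Li et al. [15] used known norms to improve random projections. The product test was analyzed by Harrow and Montanaro [12], and our proof of Lemma 4 follows the induction of Soleimanifar and Wright [19]. Lemma 2(c) is a counting lemma in the spirit of Frieze and Kannan [9]. The combination of several precisions is multilevel Monte Carlo [10], and the sampler in Section 6.2 is a weighted form of join sampling [5, 6]. Finding the closest product tensor is computationally hard in general [4], and our general estimator solves optimization problems of this kind.

## 3. BACKGROUND AND PRELIMINARIES

We write $L=\ln(n/\epsilon)$ and assume that $\epsilon$ is below a small absolute constant. The letters $C$ and $c$ denote large and small absolute constants, which may change from line to line. A Gaussian matrix or tensor has independent $N(0,1)$ entries, and $\|\cdot\|$ is the Euclidean (Frobenius) norm.

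### 3.1 Tensor networks

**Definition 1.** *Let $([n],E)$ be a simple graph without isolated vertices, with a dimension $d_e$ for each edge. A network assigns to each vertex a tensor $T_v\in\bigotimes_{e\ni v}\mathbb R^{d_e}$, which has one leg for each incident edge. Its contraction is*
$$Z(T)=\sum_{(i_e)_{e\in E}}\ \prod_v T_v\big((i_e)_{e\ni v}\big).$$

More general expressions reduce to this form, as in [14]. An index shared by more than two tensors becomes a path through them. Each interior tensor of the path receives two copies of the index and vanishes unless they agree. Parallel edges are then merged by reshaping. Both steps are linear and preserve norms. We do not allow contractions within a single tensor.

The *spectral norm* $\|R\|_\sigma$ is the maximum of $|\sum_i R(i_1,\dots,i_p)x_1(i_1)\cdots x_p(i_p)|$ over *complex* unit vectors $x_1,\dots,x_p$.

**Lemma 2.** *The following hold, also for complex tensors.*

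*(a) A contraction has norm at most $\prod_v\|T_v\|$, even if there are parallel edges or uncontracted legs.*

*(b) If each edge carries an independent random variable, and $f_v\ge0$ depends only on the edges at $v$, then $\mathbf E\prod_v f_v\le\prod_v(\mathbf E f_v^2)^{1/2}$.*

*(c) In a simple graph, $|Z(T)|\le\|T_v\|_\sigma\prod_{u\ne v}\|T_u\|$ for every $v$.*

*Proof.* For (a), contract one tensor at a time. Each step is a matrix product, and $\|XY\|\le\|X\|\|Y\|$. Part (b) is Finner's inequality [8].

For (c), fix the indices $i$ on all edges not at $v$. Each neighbour of $v$ becomes a vector and every other $T_u$ becomes a scalar. The remaining sum has modulus at most $\|T_v\|_\sigma\prod_{u\neq v}\|T_u(i,\cdot)\|$. Sum over $i$ and apply (a) to the tensors with entries $\|T_u(i,\cdot)\|$. □

### 3.2 Frames and Gaussian maps

Let $d(x,y)=\min_\lambda\|x-\lambda y\|/\|x\|$ be the sine of the angle between $x$ and $y$. This is a metric on lines. For product tensors $a=\bigotimes a_e$ and $a'=\bigotimes a'_e$ we have $1-d(a,a')^2=\prod_e(1-d(a_e,a_e')^2)$. Hence
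$$1-\exp(-q)\le d(a,a')^2\le q,\qquad q=\sum_e d(a_e,a'_e)^2. \tag{1}$$
We write $\delta(T)$ for the minimum of $d(T,a)^2$ over real product tensors $a$.

A *frame* $\xi$ assigns a real unit vector $\xi_e$ to each edge. We put
$$\xi_v=\bigotimes_{e\ni v}\xi_e,\qquad \Phi(T,\xi)=\sum_v d(T_v,\xi_v)^2,\qquad \Phi(T)=\min_\xi\Phi(T,\xi).$$
Given a frame, $P_e=I-\xi_e\xi_e^\top$ acts on leg $e$, and $N=\sum_{e\ni v}P_e$ acts on the tensors at $v$. The operator $N$ counts the legs that deviate from the frame. Its eigenvalues lie in $\{0,\dots,\Delta\}$, and its kernel is spanned by $\xi_v$.

A linear map *embeds* a subspace if, after one common rescaling, it multiplies all lengths in that subspace by factors in $[0.9,1.1]$. It then changes $d^2$ on the subspace by a factor of at most 2.

**Lemma 3.** *Let $t\ge1$.*

*(a) A Gaussian tensor $g\in(\mathbb R^k)^{\otimes p}$ satisfies $\|g\|_\sigma^2\le C(pk\ln(2p)+t)$ with probability at least $1-\exp(-t)$.*

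*(b) Let $w=\mathbf E\sup_x|\langle g,x\rangle|$, where $g$ is Gaussian and $x$ ranges over the unit vectors in a family of subspaces. A Gaussian matrix with $C(w^2+t)$ rows embeds all these subspaces with probability at least $1-\exp(-t)$.*

*Proof.* For (a), as in [20], take a $1/(2p)$-net of the unit sphere of $\mathbb C^k$ with at most $(5p)^{2k}$ points. The maximum over products of net points is at least $\|g\|_\sigma/2$, and a union bound applies. Part (b) is Gordon's theorem [11]. □

### 3.3 The product test

For a unit tensor $T$ and a set $A$ of its legs, let $T_A$ be the matrix whose rows are indexed by the legs in $A$. Put $\rho_A=T_AT_A^\top$ and $Q(T)=1-\mathbf E_A\operatorname{tr}\rho_A^2$, where $A$ is uniformly random.

**Lemma 4.** $\delta(T)/4\le Q(T)\le2\delta(T)$.

*Proof.* Every $\rho_A$ has an eigenvalue of at least $\omega(T)=1-\delta(T)$, which gives the upper bound.

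We prove $Q\ge(1-\omega^2)/4$ by induction on the number of legs. The case of one leg is trivial. Note that $1-Q(T)$ is the squared norm of $T\otimes T$ after the two copies of each leg are symmetrized. Take the singular value decomposition $T=\sum_i\sqrt{\lambda_i}\,x_i\otimes y_i$ along the first leg, with $\lambda_1$ largest. Symmetrizing that leg first gives
$$1-Q(T)\le\lambda_1^2(1-Q(y_1))+\sum_{i>1}\lambda_i^2+\sum_{i<j}\lambda_i\lambda_j.$$
Therefore
$$Q(T)\ge\lambda_1^2Q(y_1)+\tfrac12\Big(1-\sum_i\lambda_i^2\Big)\ge\lambda_1^2Q(y_1)+\tfrac14(1-\lambda_1^2).$$
Now use the induction hypothesis and $\omega(T)\ge\lambda_1\omega(y_1)$. □

## 4. NORMALIZED SKETCHING APPROACH

### 4.1 The structure of large contractions

The product test controls every contraction, with an exponent that does not depend on the graph.

**Lemma 5.** *For unit tensors, $Z(T)^4\le\prod_v(1-Q(T_v))$.*

*Proof.* Colour the vertices with two colours, and let $A_v$ be the set of legs joining $v$ to its own colour class. Contract each class, leaving the crossing edges open. This gives two vectors whose inner product is $Z(T)$.

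The squared norm of either vector is a contraction over its class, with doubled edges and with the tensor $\rho_{A_v}$ at $v$. Lemma 2(a) therefore gives $Z(T)^4\le\prod_v\operatorname{tr}\rho_{A_v}^2$.

Now choose the colours uniformly at random. Since the graph is simple, each $A_v$ is uniform. Take logarithms and expectations, and apply Jensen's inequality. □

**Lemma 6.** *There is $\Lambda_0=CL^2$ such that every network of unit tensors with $|Z(T)|\ge\epsilon$ has $\Phi(T)\le\Lambda_0$.*

*Proof.* Let $a_v=\bigotimes_e a_{v,e}$ be a unit product tensor closest to $T_v$. We first show that for every network and every set $A$ of vertices,
$$\Phi(T)\le|A|+2\sum_v\delta(T_v)+2\sum_{e=uv:\ u,v\notin A}d(a_{u,e},a_{v,e})^2. \tag{2}$$
Set $\xi_e=a_{v,e}$ for an endpoint $v\notin A$ whenever there is one, and choose $\xi_e$ arbitrarily otherwise. Each vertex of $A$ contributes at most 1. For the other vertices, use the triangle inequality and (1).

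By Lemmas 4 and 5, $s=\sum_v\delta(T_v)\le16\ln(1/\epsilon)$. Write $T_v=\alpha_va_v+B_v$ with $B_v\perp a_v$, and let $f(z)=Z((\alpha_va_v+zB_v)_v)$. On $|z|=2$, Lemma 2(a) gives $|f|\le\exp(2s)$. So the $j$th coefficient of $f$ has modulus at most $2^{-j}\exp(2s)$. For some $h=O(L)$, the terms of degree above $h$ therefore contribute at most $\epsilon/2$ to $f(1)$.

Consequently there is a set $A$ with $|A|\le h$ such that the network with $B_v$ on $A$ and $\alpha_va_v$ elsewhere has contraction at least $\epsilon/(2(n+1)^h)$ in modulus. That modulus is at most $\prod|\langle a_{u,e},a_{v,e}\rangle|$, taken over the edges avoiding $A$. Since $1-x^2\le-2\ln|x|$, the last sum in (2) is $O(L^2)$. □

### 4.2 Anchored projections

An ordinary projection to $k$ dimensions changes the squared length of $\xi_e$ by about $k^{-1/2}$. These errors accumulate over all $m$ edges. We remove them by making the projection exact on the frame.

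**Definition 7.** *Let $\xi$ be a unit vector and $P=I-\xi\xi^\top$. A random matrix $J$ is $\gamma$-anchored at $\xi$ if $\|J\xi\|=1$ always, $\mathbf E J^\top J=I$, and every matrix $X$ satisfies*
$$\mathbf{Var}\langle J^\top J,X\rangle\le\tfrac\gamma2\left(\|PX\|^2+\|XP\|^2+(\operatorname{tr}PX)^2\right).$$

**Lemma 8.** *Let $S$ be Gaussian with $k\ge8$ rows. Put $\chi=\|S\xi\|$, $\zeta=S\xi/\chi$, $\kappa=\frac{k-3}{k-1}$ and $b=\sqrt{1-2/k}$. Both*
$$J'=\big(\zeta\zeta^\top+\sqrt\kappa\,(I-\zeta\zeta^\top)\big)S/\chi\qquad\text{and}\qquad J''=(S/\chi)(\xi\xi^\top+bP)$$
*are $(C/k)$-anchored at $\xi$.*

*Proof.* In an orthonormal basis starting with $\xi$, both have the form
$$J^\top J=\begin{pmatrix}1&s\,g^\top/\chi\\ s\,g/\chi&s^2(gg^\top+tH^\top H)/\chi^2\end{pmatrix},$$
with $(s,t)=(1,\kappa)$ or $(b,1)$. Here $g$ is a Gaussian vector, $H$ is Gaussian with $k-1$ rows, and $g,H,\chi$ are independent.

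In both cases $s^2(1+t(k-1))=k-2$. Since $\mathbf E\chi^{-2}=1/(k-2)$, the mean is $I$.

Let $X_0$ be the lower right block of $X$. Then $s^2\langle gg^\top+tH^\top H,X_0\rangle$ has mean $(k-2)\operatorname{tr}X_0$ and variance at most $2k\|X_0\|^2$. The variance bound follows from $\mathbf E\chi^{-2}=O(k^{-1})$, $\mathbf E\chi^{-4}=O(k^{-2})$ and $\mathbf{Var}\,\chi^{-2}=O(k^{-3})$. □

The correction in $J'$ acts after $S$. It can therefore be applied by an estimator that learns $\xi$ only after the data have been sketched.

### 4.3 The sketch and the estimator

Let $k_0=\lceil C\Delta\Lambda_0/\epsilon^2\rceil$ and $k=\lceil C\Delta\Lambda_0\rceil$. Let $r=O(L)$ be the least integer with $2^{-r}L^3\le\epsilon$, and put $D_j=\lceil(r+1)L^64^{-j}/\epsilon^2\rceil$.

A *probe of precision $\eta$* of $x\in(\mathbb R^k)^{\otimes p}$ is a pair $(Gx,G'x)$, where $G$ and $G'$ have $K=\lceil CpkL/\eta^2\rceil$ rows. All matrices below are independent Gaussians. A matrix indexed by an edge is shared by its two endpoints.

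**Algorithm 1** Sketch$(T_v)$

1. Store $G^0_vT_v$, with $K_0=\lceil Cn/\epsilon^2\rceil$ rows.
2. Let $X_v=(\bigotimes_{e\ni v}S_e)T_v$, where $S_e$ has $k_0$ rows. This tensor is not stored.
3. Store $G^1_vX_v$, with $\lceil Cp_vk_0L\rceil$ rows, and $G^2_vX_v$, with $\lceil C\Lambda_0/\epsilon^2\rceil$ rows.
4. For each level $j=0,\dots,r$, run $D_j$ trials. Each trial uses fresh $k\times k_0$ matrices $S'_e$. Store a probe of $(\bigotimes_{e\ni v}S'_e)X_v$ of precision $2^{-j}$. If $j\ge1$, also store one of precision $2^{-j+1}$.

Given a frame $\xi$ in $\mathbb R^{k_0}$, a trial is decoded as follows. Put $\chi_e=\|S'_e\xi_e\|$ and $\zeta_e=S'_e\xi_e/\chi_e$, and let $N$ refer to the frame $\zeta$. After rescaling, a probe of precision $\eta$ at $v$ gives $Gx$ and $G'x$ for $x=(\bigotimes_e S'_e/\chi_e)X_v$. Let $H$ be $G$ followed by the orthogonal projection onto $(G\zeta_v)^\perp$. Compute
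$$\hat\alpha_v=\frac{\langle G'\zeta_v,G'x\rangle}{\|G'\zeta_v\|^2},\qquad \hat B_v=\frac{\kappa^{N/2}H^\top Hx}{K-1},\qquad \tau_v=\frac{\eta\|Hx\|}{\sqrt{K-1}}.$$
Let $\tilde B_v$ be the shortest tensor orthogonal to $\zeta_v$ with $\|\tilde B_v-\hat B_v\|_\sigma\le\tau_v$. The decoded value is
$$Y(\eta)=Z\big((\hat\alpha_v\zeta_v+\tilde B_v)_v\big).$$

**Algorithm 2** Estimate

1. If some sketch is zero, return 0.
2. Find a frame $\xi$ minimizing $\hat\Phi(\xi)=\sum_v d(G^1_vX_v,G^1_v\xi_v)^2$. If $\hat\Phi(\xi)>2\Lambda_0$, return 0.
3. At each level $j$, average $Y(2^{-j})-Y(2^{-j+1})$ over the trials, with the convention $Y(2)=0$. Let $\bar Y$ be the sum of these averages.
4. Return $\displaystyle\hat Z=\bar Y\cdot\prod_v\frac{\|G^2_v\xi_v\|}{\|G^2_vX_v\|}\cdot\prod_v\frac{\|G^0_vT_v\|}{\sqrt{K_0}}$.

**Theorem 9.** *Algorithm 1 is a data-independent linear map with $O((n+\Delta p_vL^{11})/\epsilon^2)$ rows. For every network,*
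$$\mathbf P\Big[\,|\hat Z-Z(T)|\le C\epsilon\prod_v\|T_v\|\,\Big]\ge0.9 .$$
*If $\prod_v\|T_v\|$ is known to the estimator, line 1 of Algorithm 1 and the term $n$ can be dropped.*

Rescaling $\epsilon$ removes the constant $C$. The size is easy to count. Line 3 stores $O(\Delta p_vL^3/\epsilon^2)$ numbers, and line 4 stores $O(\sum_jD_jp_vkL4^j)=O(\Delta p_vL^{11}/\epsilon^2)$. Since $n\le2m$ and $\Delta\le m$, the total over all vertices is $\tilde O(m^2/\epsilon^2)$.

## 5. ERROR ANALYSIS

### 5.1 Variance bound

The variance caused by anchored projections is governed by $\Delta\Phi$ rather than by $m$.

**Lemma 10.** *Let $T$ consist of unit tensors, with $\Phi(T,\xi)\le\Lambda$ and $\Lambda\ge1$. Let the $J_e$ be independent and $\gamma$-anchored at $\xi_e$, with $\theta=\gamma\Delta\Lambda\le c$. Put $W_v=(\bigotimes_{e\ni v}J_e)T_v$, $\zeta_e=J_e\xi_e$ and $\Pi=\prod_v\|W_v\|$. Then:*

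*(a) $\mathbf EZ(W)=Z(T)$ and $\mathbf{Var}\,Z(W)\le C\theta$.*

*(b) $|\Pi-1|\le C\sqrt\theta$ with probability at least $0.995$.*

*(c) $\mathbf E\big[\Pi^2\exp(\Phi(W,\zeta)/(2\Lambda))\big]\le C$.*

*Proof.* Consider any network $X$, allowing parallel edges, and insert $J_e^\top J_e=I+M_e$ on every edge. Its contraction becomes $\sum_{F\subseteq E}\langle\bigotimes_{e\in F}M_e,X^F\rangle$, where $X^F$ is the contraction with the edges of $F$ cut open. The terms are uncorrelated, and only the term $F=\emptyset$ has nonzero mean.

Definition 7 bounds the covariance operator of $M_e$ by a sum of three positive semidefinite operators. Such bounds are preserved by tensor products. So the second moment of a term is at most $(\gamma/2)^{|F|}$ times a sum of squared norms of contractions, with three choices for each $e\in F$:

- cut $e$ and apply $P_e$ at its first end;
- cut $e$ and apply $P_e$ at its second end;
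- keep $e$ and apply $P_e$ at its first end.

Bound each contraction by Lemma 2(a). Enlarging the sum to all choices of a set of legs at each vertex, and using $\prod_{e\ni v}(I+\gamma P_e)=(1+\gamma)^N$, gives
$$\mathbf{Var}\le\prod_v\langle X_v,(1+\gamma)^NX_v\rangle-\prod_v\|X_v\|^2. \tag{3}$$

Write $T_v=\alpha_v\xi_v+B_v$ with $B_v\perp\xi_v$, and put $\beta_v=\|B_v\|^2$. Then $\langle T_v,(1+\gamma)^NT_v\rangle\le1+2\gamma\Delta\beta_v$. Hence $\mathbf{Var}\,Z(W)\le\exp(2\theta)-1$, which proves (a).

Next apply (3) to two copies of $T_v$ joined along all legs, and likewise to two copies of $B_v$. We get $\mathbf E\|W_v\|^2=1$ and
$$(\mathbf E\|W_v\|^4)^{1/2}\le1+2\gamma\Delta\beta_v,\qquad \big(\mathbf E\|(\textstyle\bigotimes_eJ_e)B_v\|^4\big)^{1/2}\le3\beta_v. \tag{4}$$
Thus $x_v=\|W_v\|^2-1$ satisfies $\mathbf E\sum_vx_v^2\le8\theta$. Each nonempty $F$ occurs in the expansions of at most two of the $x_v$, so $\mathbf E(\sum_vx_v)^2\le16\theta$. Part (b) follows from Markov's inequality and the bound $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$.

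Finally, $\|W_v\|\,d(W_v,\zeta_v)\le\|(\bigotimes_eJ_e)B_v\|$, and $\exp(x/2)\le1+x$ on $[0,1]$. So the random variable in (c) is at most
$$\prod_v\Big(\|W_v\|^2+\|(\textstyle\bigotimes_eJ_e)B_v\|^2/\Lambda\Big).$$
By Lemma 2(b) and (4), its mean is at most $\exp(2\theta+3)$. □

### 5.2 Normalization

The projections $S_e$ are applied before any frame is known. We show that renormalizing the tensors is then enough.

**Lemma 11.** *Let $T$ consist of unit tensors, with $\Phi(T,\xi)\le\Lambda$ and $\Lambda\ge1$. Let the $S_e$ be Gaussian with $k'\ge C\Delta\Lambda/\epsilon^2$ rows, and put $T'_v=(\bigotimes_{e\ni v}S_e/\|S_e\xi_e\|)T_v$. With probability at least $0.99$,*
$$|Z(T')-Z(T)|\le\epsilon\qquad\text{and}\qquad\Big|\prod_v\|T'_v\|-1\Big|\le\epsilon.$$

*Proof.* By Lemma 8, $T'_v=(\bigotimes_eJ''_e)\,b^{-N}T_v$ with $1\le1/b\le1+2/k'$. The tensors $b^{-N}T_v$ have $\Phi\le2\Lambda$ with respect to $\xi$. The product of their norms is $1+O(\Delta\Lambda/k')$.

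Let $f(z)=Z((z^NT_v)_v)$. On the disc $|z-1|\le1/(\Delta\Lambda)$ we have $\|z^NT_v\|^2\le1+7d(T_v,\xi_v)^2/\Lambda$, so $|f|\le C$. Cauchy's estimate gives $|f(1/b)-f(1)|\le C\Delta\Lambda/k'$.

It remains to apply Lemma 10(a,b) and Chebyshev's inequality to the normalized tensors $b^{-N}T_v/\|b^{-N}T_v\|$. □

The next lemma is a Johnson–Lindenstrauss statement for arbitrary contractions. Its target dimension is $O(\Delta L^2/\epsilon^2)$.

**Lemma 12.** *Let $T$ be any network of unit tensors, and let $U_v=X_v/\|X_v\|$ with $X_v$ as in Algorithm 1. Then $|Z(U)-Z(T)|\le2\epsilon$ with probability at least $0.95$.*

*Proof.* We show below that, for an absolute constant $C_1$,
$$\Phi(T)\le C_1\Phi(U)\quad\text{with probability at least }0.97. \tag{5}$$
This suffices. If $\Phi(T)\le C_1\Lambda_0$, apply Lemma 11 and $|Z(U)|\le1$. Otherwise (5) gives $\Phi(U)>\Lambda_0$, and Lemma 6 shows that both contractions are below $\epsilon$ in modulus.

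*Step 1: distance from product tensors does not collapse.* Let $\mathcal S$ be a tensor product of at most $\Delta$ of the matrices $S_e/\sqrt{k_0}$. The expansion used for (3), with covariance at most $(2/k_0)I$ on each edge, gives
$$\mathbf{Var}\langle\mathcal Sx,\mathcal Sy\rangle\le(1+2/k_0)^\Delta-1$$
for unit $x,y$. So $\mathcal S$ preserves the lengths in a fixed plane within $[0.9,1.1]$, except with probability $\pi=C\Delta/k_0\le10^{-3}$.

Let $M=\sum_i\sigma_ix_iy_i^\top$ be the singular value decomposition of a flattening of $T_v$. Its second exterior power satisfies $1-\operatorname{tr}(MM^\top)^2=2\|{\wedge^2}M\|^2$. If $\mathcal S$ is the map on the row legs, then
$$\|{\wedge^2}(\mathcal SM)\|^2=\sum_{i<j}\sigma_i^2\sigma_j^2\,\|\mathcal Sx_i\wedge\mathcal Sx_j\|^2.$$
By Markov's inequality, except with probability $2\pi$, the preserved planes carry at least half of the weight $\sum_{i<j}\sigma_i^2\sigma_j^2$. Repeat the argument for the independent map on the column legs, and use that the norm of $T_v$ is preserved. Except with probability $5\pi$, the value $1-\operatorname{tr}\rho_A^2$ for $U_v$ is then at least $c$ times the value for $T_v$.

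Apply Markov's inequality once more, over the pairs $(v,A)$ weighted by their contributions to $\sum_vQ(T_v)$. With probability at least $1-10\pi$ we get $\sum_vQ(U_v)\ge c\sum_vQ(T_v)$. Lemma 4 then gives
$$\sum_v\delta(T_v)\le C\Phi(U). \tag{6}$$

*Step 2: closest products stay close.* Write $T_v=\alpha_va_v+B_v$ as in Lemma 6. Put $a'_{v,e}=S_ea_{v,e}$ and $a'_v=\bigotimes_ea'_{v,e}$. With $\mathcal S$ acting on all legs,
$$d(U_v,a'_v)\le\frac{\|\mathcal SB_v\|}{|\alpha_v|\,\|\mathcal Sa_v\|}.$$
The calculation in Lemma 8 gives $\mathbf E[\|\mathcal SB_v\|^2/\|\mathcal Sa_v\|^2]\le(1-2/k_0)^{-\Delta}\|B_v\|^2$. So $\mathbf E\,d(U_v,a'_v)^2\le4\delta(T_v)$ when $\delta(T_v)\le1/2$, and the same bound is trivial otherwise. With probability at least $0.99$,
$$\sum_vd(U_v,a'_v)^2\le C\sum_v\delta(T_v). \tag{7}$$

*Step 3: disagreement across edges does not collapse.* Since $k_0\ge CL$, with probability at least $0.99$ every $S_e$ embeds the span of $a_{u,e}$ and $a_{v,e}$.

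Let $\xi'$ be an optimal frame for $U$, and put $t_v=d(a'_v,\xi'_v)^2$. By (6) and (7), $\sum_vt_v\le C\Phi(U)$. The set $A=\{v:t_v>1/2\}$ has size at most $2\sum_vt_v$. For $v\notin A$, (1) gives $\sum_{e\ni v}d(a'_{v,e},\xi'_e)^2\le2t_v$. By the triangle inequality and the embedding property, the last sum in (2) is at most $8\sum_vt_v$. Now (2) and (6) give (5). □

### 5.3 Stability in the spectral norm

Applying Lemma 2(c) one vertex at a time would add up $n$ errors. The next two lemmas avoid this loss.

**Lemma 13.** *Fix a frame $\xi$. Place a tensor $R\perp\xi_v$ at $v$, and tensors $X_u$ of norm at most 1 elsewhere. Let $q_v=\sum_{e=uv}\|P_eX_u\|^2$. The contraction has modulus at most $\|R\|_\sigma\min(1,2\sqrt{q_v})$.*

*Proof.* For each edge $e=uv$, replace $X_u$ by $(I-P_e+zP_e)X_u$, and call the resulting contraction $f(z)$. Then $f(0)=0$ because $R\perp\xi_v$. Lemma 2(c) gives $|f(1)|\le\|R\|_\sigma$ and $|f(z)|\le\|R\|_\sigma\exp(|z|^2q_v/2)$. If $q_v=0$, then $f$ is constant. If $0<q_v<1$, apply the Schwarz lemma on the disc of radius $q_v^{-1/2}$. □

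**Lemma 14.** *Let $W_v=\alpha_v\zeta_v+B_v$ be unit tensors with $B_v\perp\zeta_v$, and put $\Phi=\sum_v\|B_v\|^2$. Let $0<\eta\le8$. Suppose that*
$$\tilde B_v\perp\zeta_v,\qquad\|\tilde B_v\|\le\|B_v\|,\qquad\|\tilde B_v-B_v\|_\sigma\le\eta\|B_v\|.$$
*Then, with $\ell=\lceil3\Phi+\log_2(4n^2/\eta)\rceil$,*
$$\big|Z((\alpha_v\zeta_v+\tilde B_v)_v)-Z(W)\big|\le\eta\,(1+2\Phi\sqrt\ell).$$

*Proof.* Put $R_v=\tilde B_v-B_v$ and $X_v=W_v+tR_v$ for $t\in[0,1]$. Then $\|X_v\|\le1$, and the part of $X_v$ orthogonal to $\zeta_v$ has norm at most $\|B_v\|$. It suffices to bound the derivative of $Z(X)$ in $t$. This derivative is the sum over $v$ of the contraction with $R_v$ at $v$ and $X_u$ elsewhere.

Let $\bar X_u$ be the projection of $X_u$ onto the eigenspaces of $N$ with eigenvalue at most $\ell$. In the term for $v$, replace the $X_u$ by $\bar X_u$ one at a time. Each error is a contraction with $X_u-\bar X_u$ at some vertex $u$.

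This contraction is unchanged if we apply $2^{-N}$ at $u$ and $I+P_e$ at the other end of each edge $e\ni u$. Afterwards:

- the tensor at $u$ has norm at most $2^{-\ell}$;
- the tensor at $v$ has norm at most 4;
- the tensor at any other vertex $w$ has squared norm at most $1+3\|B_w\|^2$.

So each error is at most $4\cdot2^{-\ell}\exp(3\Phi/2)\le\eta/n^2$. All replacements together cost at most $\eta$.

For the truncated tensors, $\sum_vq_v=\sum_u\langle\bar X_u,N\bar X_u\rangle\le\ell\Phi$. By Lemma 13 and Cauchy–Schwarz, the remaining sum is at most $2\eta\sum_v\|B_v\|\sqrt{q_v}\le2\eta\Phi\sqrt\ell$. □

### 5.4 Recovering the frame and decoding the probes

**Lemma 15.** *With probability at least $0.99$, all frames $\xi$ simultaneously satisfy $\Phi(U,\xi)/2\le\hat\Phi(\xi)\le2\Phi(U,\xi)$.*

*Proof.* Fix $v$. It suffices that $G^1_v$ embeds the span of $U_v$ and $y$ for every unit product tensor $y$. Let $P$ project onto $y^\perp$, and let $g$ be any real tensor. Note that $\|Pg\|_\sigma\le2\|g\|_\sigma$.

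Apply Lemma 13 to a star with $Pg$ at the centre. Together with (1), it gives
$$|\langle g,Pa\rangle|\le C\|g\|_\sigma\|Pa\|$$
for every product tensor $a$.

Write $U_v=a+B$, where $a$ is a nearest product tensor of arbitrary length. Then $\|B\|\le\|PU_v\|$ and $\|Pa\|\le2\|PU_v\|$. Also $|\langle g,PB\rangle|\le|\langle g,B\rangle|+\|g\|_\sigma\|B\|$. The orthogonal vectors $y$ and $PU_v$ span the subspace in question, so every unit $x$ in it satisfies
$$|\langle g,x\rangle|\le C\|g\|_\sigma+|\langle g,B\rangle|/\|B\|.$$
The last term is omitted if $B=0$. The right side does not depend on $y$. Lemma 3(a) therefore gives $w^2\le Cp_vk_0L$. Apply Lemma 3(b) and a union bound over $v$. □

Now fix $U$ and a frame with $\Phi(U,\xi)\le\Lambda=4\Lambda_0$. The values $Y(\eta)$ are positively homogeneous in each $X_v$, so we analyze them with $X_v=U_v$. In a trial, let $W_v=(\bigotimes_eJ'_e)U_v$, where $J'_e$ is obtained from $S'_e$ as in Lemma 8.

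**Lemma 16.** *For $2^{-r}\le\eta\le1$ there is a random variable $Y^*(\eta)$, whose distribution is the same in every trial, such that*
$$\mathbf E\,(Y^*(\eta)-Z(W))^2\le C\eta^2L^6.$$
*With probability at least $0.99$, $Y=Y^*$ in all trials.*

*Proof.* Write the probed tensor as $x=\alpha_v\zeta_v+B^\circ_v$ with $B^\circ_v\perp\zeta_v$. Then $W_v=\alpha_v\zeta_v+B_v$ with $B_v=\kappa^{N/2}B^\circ_v$. Since $k\ge C\Delta$, we have $\|B^\circ_v\|\le2\|B_v\|$. If $B_v^\circ=0$, the probe is decoded exactly, so assume otherwise.

Given $G\zeta_v$, the map $H$ vanishes on $\zeta_v$ and is a Gaussian map from $\zeta_v^\perp$ to a space of dimension $K-1$. So $Hx=\|B^\circ_v\|h$ for a Gaussian vector $h$, and
$$H^\top Hx=\|h\|^2B^\circ_v+\|B^\circ_v\|\,\|h\|\,g'.$$
Here $g'$ is distributed as a Gaussian tensor $g$ projected away from $\zeta_v$ and $B^\circ_v$. Thus $\|g'\|_\sigma\le2\|g\|_\sigma+|\langle g,B_v^\circ\rangle|/\|B_v^\circ\|$.

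By Lemma 3(a) and the concentration of $\|h\|$, except with probability $\exp(-C'L)$,
$$\Big\|\frac{H^\top Hx}{K-1}-B^\circ_v\Big\|_\sigma\le\frac\eta2\|B^\circ_v\|\le\tau_v\le2\eta\|B^\circ_v\|. \tag{8}$$
The constant $C'$ can be made as large as we wish by enlarging the constant in $K$. There are $\exp(O(L))$ probes, so (8) holds for all of them with probability at least $0.99$.

The operator $\kappa^{N/2}$ acts on each leg by a matrix of operator norm at most 1, so it does not increase $\|\cdot\|_\sigma$. Under (8), $B_v$ is therefore feasible in the definition of $\tilde B_v$. This gives
$$\|\tilde B_v\|\le\|B_v\|,\qquad\|\tilde B_v-B_v\|_\sigma\le2\tau_v\le8\eta\|B_v\|.$$
Define $Y^*$ like $Y$, but set $\tilde B_v=B_v$ wherever (8) fails. Put $\Phi'=\Phi(W,\zeta)$, $\Pi=\prod_v\|W_v\|$ and $Y_0=Z((\alpha_v\zeta_v+\tilde B_v)_v)$. By Lemma 14 and homogeneity,
$$|Y_0-Z(W)|\le C\eta\,\Pi\,\big(1+\Phi'\sqrt{\Phi'+L}\big). \tag{9}$$

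Condition on all matrices other than the $G'$. The $\hat\alpha_v$ are then independent, with means $\alpha_v$ and variances $\|B^\circ_v\|^2/(K-2)\le\eta^2\|B_v\|^2/(2\Lambda)$. Expanding in their errors and using Lemma 2(a), the conditional second moment of $Y^*-Y_0$ is at most
$$\Pi^2\Big(\exp\frac{\eta^2\Phi'}{2\Lambda}-1\Big)\le\eta^2\,\Pi^2\exp\frac{\Phi'}{2\Lambda}. \tag{10}$$
The square of the right side of (9) is at most $C\eta^2\Lambda^3\Pi^2\exp(\Phi'/(2\Lambda))$. The lemma now follows from (10), Lemma 10(c) and $\Lambda=O(L^2)$. □

### 5.5 Proof of Theorem 9

If some $T_v=0$, the output is exact. Otherwise, by homogeneity, assume that all $T_v$ are unit tensors.

The square of the last factor of $\hat Z$ has mean 1 and variance $(1+2/K_0)^n-1$. So this factor is $1\pm\epsilon$ with probability at least $0.99$. This is the only use of line 1 of Algorithm 1.

Condition on the matrices $S_e$ and $G^1_v$, and assume the conclusions of Lemmas 12 and 15. If Algorithm 2 returns 0 in line 2, then $\Phi(U)>\Lambda_0$. Hence $|Z(U)|<\epsilon$ and $|Z(T)|<3\epsilon$, as required. Otherwise $\Phi(U,\xi)\le4\Lambda_0$, and $\xi$ is independent of the matrices $G^2_v$ and of the trials.

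Apply Lemma 11 to $n$ disjoint edges, where edge $v$ has the vector $U_v$ at both ends and the frame vector $\xi_v$. With probability at least $0.99$,
$$\prod_v\frac{\|G^2_vX_v\|}{\|G^2_v\xi_v\|}=(1\pm\epsilon)\prod_v\|X_v\|.$$
It remains to show that $\bar Y/\prod_v\|X_v\|=Z(U)\pm C\epsilon$. By homogeneity, take $X_v=U_v$.

Let $\bar Y^*$ be $\bar Y$ with every $Y$ replaced by $Y^*$. Its expectation telescopes to $\mathbf EY^*(2^{-r})$. By Lemmas 10(a) and 16, this is within $C2^{-r}L^3\le C\epsilon$ of $Z(U)$.

The two values in a trial at level $j\ge1$ approximate the same $Z(W)$. Their difference therefore has second moment at most $C4^{-j}L^6$. The same bound holds at level 0, because $\mathbf EZ(W)^2\le C$. The trials are independent, so
$$\mathbf{Var}\,\bar Y^*\le\sum_{j=0}^r\frac{C4^{-j}L^6}{D_j}\le C\epsilon^2.$$
By Chebyshev's inequality, $\bar Y^*=Z(U)\pm C\epsilon$ with probability at least $0.99$. Also $\bar Y=\bar Y^*$ with probability at least $0.99$. The failure probabilities sum to at most $0.1$. □

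## 6. OPTIMALITY AND EFFICIENCY

### 6.1 Optimality

The lower bound allows arbitrary estimators and arbitrary dependence between the random maps.

**Theorem 17.** *Let $\epsilon\le1/10$, and suppose the graph has a matching of $\mu$ edges of dimension $d\ge C\mu/\epsilon^2$. Consider data-independent linear sketches of the tensors with $D$ rows in total. If, for every input, they determine $Z(T)$ within $\epsilon\prod_v\|T_v\|$ with probability at least $2/3$, then $D\ge c\mu^2/\epsilon^2$.*

*Proof.* Draw independent vectors $x_e\sim N(0,sI/d)$ on the matching, and let $x_e$ be a fixed unit vector on every other edge. Put $T_v=\bigotimes_{e\ni v}x_e$. Then $Z(T)=\prod_v\|T_v\|=\prod_e\|x_e\|^2$. This has mean $s^\mu$ and relative variance $(1+2/d)^\mu-1$, so it equals $(1\pm\epsilon)s^\mu$ with probability at least $0.99$.

Let $t=10\epsilon/\mu$. Since $(1-\epsilon)^2(1+t)^\mu>(1+\epsilon)^2$, the estimator distinguishes $s=1$ from $s=1+t$ with probability at least $0.65$ in each case. The two distributions of the maps and sketches thus have total variation distance at least $0.3$.

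Each $T_v$ involves at most one random $x_e$, and does so linearly. Given the maps, the sketches are therefore determined by an orthogonal projection of rank at most $D$ of the Gaussian vector $(x_e)$. The Kullback–Leibler divergence between the two cases is at most $\frac D2(t-\ln(1+t))\le Dt^2/4$. Pinsker's inequality gives $0.09\le Dt^2/8$. □

A path has $\mu\ge m/2$, and a regular graph has $\mu\ge m/(2\Delta)=n/4$. Together with Theorem 9, this proves the optimality claims of Section 1.

### 6.2 Efficiency

**Theorem 18.** *For every fixed $\Delta$, the guarantee of Theorem 9 can be achieved with $O((n+L^{2\Delta})/\epsilon^2)$ rows per tensor, or $O(L^{2\Delta}/\epsilon^2)$ if the norms are known. Sketching and estimation take time polynomial in the input size and $1/\epsilon$, counting arithmetic operations on reals.*

*Proof.* The tensors $X_v$ have polynomial size. We replace the two expensive steps of the estimator.

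*Finding a frame.* For each edge $e$, choose an endpoint $u$. Let $X_{u,e}$ be the flattening of $X_u$ whose rows are indexed by leg $e$. Store $X_{u,e}G^\top$, where $G$ is a fresh Gaussian with five rows. Let $\xi_e$ be the top left singular vector of this matrix.

Let $\xi^*$ be an optimal frame for $U$, with projections $P_e^*$. Put $M=U_{u,e}G^\top$ and $q=\|P_e^*U_u\|^2\le d(U_u,\xi_u^*)^2$. Then
$$d(\xi_e,\xi_e^*)\le\|P_e^*M\|/\|M^\top\xi_e^*\|.$$
The numerator has fourth moment $O(q^2)$. The squared denominator is $1-q$ times a chi-squared variable with five degrees of freedom, which has a finite inverse second moment. By Cauchy–Schwarz, $\mathbf E\,d(\xi_e,\xi_e^*)^2\le Cq$ for $q\le1/2$, and the bound is trivial otherwise. By (1) and Markov's inequality, $\Phi(U,\xi)\le C_2\Delta\Phi(U)$ with probability at least $0.99$, for an absolute constant $C_2$.

Only this one frame has to be checked, so $G^1_v$ needs just $CL$ rows. If $\hat\Phi(\xi)>2C_2\Delta\Lambda_0$, then $\Phi(U)>\Lambda_0$ and we return 0. Otherwise $\Phi(U,\xi)\le\Lambda=4C_2\Delta\Lambda_0$. We use this $\Lambda$ in place of $\Lambda_0$ when choosing $k$ and the size of $G^2_v$.

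*Evaluating a trial.* Run $C/\epsilon^2$ trials. In each, store all $k^{p_v}=O(L^{2\Delta})$ entries of $(\bigotimes_eS'_e)X_v$. The estimator can then form $W$ exactly.

Process the edges in any order. At $e=uv$, choose the index $i$ with probability
$$\frac{\|W_u(i,\cdot)\|\,\|W_v(i,\cdot)\|}{\|W_u\|\,\|W_v\|},$$
and replace the current tensors $W_u,W_v$ by these slices. The probabilities sum to at most 1 by Cauchy–Schwarz. With the remaining probability, stop and output 0.

The ratios telescope. Hence a full assignment is reached with probability $\prod_v|W_v(i)|/\Pi$, where $\Pi$ is the product of the initial norms. In that case output $\Pi$ times the sign of $\prod_vW_v(i)$.

The output has conditional mean $Z(W)$ and modulus at most $\Pi$. With $X_v=U_v$, Lemma 10 shows that its mean is $Z(U)$ and its second moment is $O(1)$. The average over the trials replaces $\bar Y$, and the rest of Section 5.5 is unchanged. □

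## 7. CONCLUSION

We have determined, up to logarithmic factors, the worst-case number of linear measurements needed to sketch a contraction with $m$ indices. It is $m^2/\epsilon^2$, with or without cycles. For tensors of bounded order, the only polynomial dependence on the size of the network comes from estimating their norms.

Two questions remain open. For dense graphs with $\Delta$ close to $n$, our bounds per tensor are $\Omega(n/\epsilon^2)$ and $\tilde O(n^2/\epsilon^2)$, and they do not match. We also do not know whether the size in Theorem 9 can be reached in polynomial time for tensors of unbounded order.
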